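# One Scalar Controller State Is Necessary and Sufficient for Almost-Global Velocity-free Attitude Synchronization on Connected Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the least number of controller states with which $N$ rigid bodies can synchronize their attitudes from inertial vector measurements, without angular-velocity measurements, over a fixed connected undirected graph. The answer is one, for the whole network. One agent runs a scalar first-order filter, and every link carries the same memoryless coupling. For all inertia matrices, this gives almost-global asymptotic synchronization, either leaderless or to a constant reference. The coupling is a generic small perturbation of an explicit potential. It depends only on an upper bound on $N$, and on trees no bound is needed. Conversely, no continuously differentiable memoryless feedback works. Moreover, exponential leader–follower synchronization on a star for all positive definite inertia matrices requires at least $3N-21$ states when only measurements are exchanged.

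## I. Introduction

In attitude synchronization, a group of rigid bodies must agree on an orientation using information from neighbors only. That orientation is either left free (the leaderless problem) or prescribed to one agent (the leader–follower problem). When rate gyros are unavailable, the damping that brings the bodies to rest has to come from the memory of the controller.

Such damping was obtained from a passive filter in [2] and from an auxiliary quaternion system in [3], and the latter was carried over to networks in [4]. Versions driven by body-frame measurements of inertial vectors appeared in [5], [6]. For networks with gyros, almost-global results on acyclic graphs were given in [7], [8]. Most recently, Afshari, Boughellaba and Tayebi [1] achieved almost-global synchronization on trees from vector measurements alone. Each of these velocity-free designs uses at least three controller states per body. The scheme of [1] has $3N$.

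It is natural to ask how much of this memory is needed. In linear networks, damping only some of the nodes can succeed for some masses and fail for others [9], because the oscillations of two branches can cancel at the node they share. Since the inertias are unknown, this suggests that nearly every agent may need its own filter. We show that the suggestion is right for exponential convergence and wrong for asymptotic convergence. The following results hold for fixed connected undirected graphs and constant references.

1. One scalar state, placed at any agent, gives almost-global asymptotic synchronization for all inertias and all positive gains (Theorems 1 and 2). One design serves all connected graphs up to a given size, and another serves all trees of every size (Proposition 1).
2. Convergence is at least algebraic. In the leader–follower case it is exponential for almost all references and inertias.
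3. No continuously differentiable controller without states works. On a star, a controller that exchanges only measurements and exponentially stabilizes the leader–follower equilibrium for all positive definite inertias has at least $3(N-7)$ states (Theorem 3).

The gap between $1$ and $3(N-7)$ is due to modes that the linearization cannot damp. We show that a generic anharmonic coupling makes every motion reach the filter, for all inertias at once, even though all links carry the same coupling. This uses the noncommutativity of $SO(3)$ and is false for planar rotations (Remark 1).

Several ingredients have earlier sources. Our dimension count is of the kind used for generic observability and identifiability in [10], [11]. Cuneo and Eckmann [12] used inequivalent polynomial springs to propagate controllability through particle networks. Lemma 1 follows the reshaping idea of Tron, Afsari and Vidal [13], which removes the stable twisted states that standard gradient couplings have on long cycles [14]. The argument that produces a positive eigenvalue in Theorem 1 is that of [1].

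The results concern what is possible, and they do not promise fast transients. The perturbing polynomial has high degree, its allowed size comes from a compactness argument, and the rates depend on the inertias. In the leaderless case we prove that relative attitude errors and angular velocities vanish. We do not claim that the common attitude has a limit.

## II. Preliminaries

### A. Communication Graph

The agents are the vertices of an undirected graph $\mathcal G=(\mathcal V,\mathcal E)$, with $\mathcal V=\{1,\dots,N\}$. The augmented graph $\mathcal G^+$ has an additional virtual vertex $0$, which carries the reference, and an additional edge $\{0,1\}$. We write $\mathcal H$ for either graph, $\mathcal N_i$ for the neighbor set of $i$ in $\mathcal H$, and $M\le N^2$ for the number of edges of $\mathcal H$.

### B. Notations and Attitude Representation

Attitudes are matrices in $SO(3)$. The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and $\xi^\times v=\xi\times v$. For a smooth function $g$ on $SO(3)$, define
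$$
\xi^\top\nabla g(X)=\frac{d}{dt}g(Xe^{t\xi^\times})\Big|_{t=0},\qquad
\Delta g(X)=\sum_{\ell=1}^3\frac{d^2}{dt^2}g(Xe^{te_\ell^\times})\Big|_{t=0}.
$$
Any orthonormal basis gives the same $\Delta$. The function $g$ is *even* if $g(X^\top)=g(X)$. In that case
$$
\nabla g(X^\top)=-X\nabla g(X), \tag{1}
$$
and in particular $\nabla g(I)=0$. The even function $s(X)=\frac14\operatorname{tr}(I-X)$ equals $\sin^2(\vartheta/2)$, where $\vartheta$ is the rotation angle of $X$. It satisfies
$$
\|\nabla s\|^2=s(1-s),\qquad \Delta s=\tfrac12(3-4s). \tag{2}
$$

Let $\mathcal P_D$ be the space of functions on $SO(3)$ given by polynomials of degree at most $D$ in the matrix entries, and let $\mathcal P_D^e$ be its subspace of even functions. Since $\|Z-Y\|_F^2=6-2\operatorname{tr}(Y^\top Z)$ on $SO(3)$, the function
$$
u_Y(Z)=\|Z-Y\|_F^2\,\|Z-Y^\top\|_F^2 \tag{3}
$$
belongs to $\mathcal P_2^e$. It vanishes exactly at $Y$ and $Y^\top$, and its gradient vanishes there too.

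A set is *null* if it has zero Lebesgue measure. A compact invariant set is *almost globally asymptotically stable* if it is Lyapunov stable and attracts all initial conditions outside a null set. We use two facts about real-analytic functions [15].

- **(F1)** The common zero set of finitely many analytic functions is a countable union of analytic submanifolds. If it is compact, it has finitely many connected components.
- **(F2)** (Łojasiewicz inequality.) If $g$ is analytic with nonempty zero set $Z$, then on each compact set $|g|\ge c\operatorname{dist}(\cdot,Z)^m$ for some $c,m>0$.

## III. Problem Formulation

### A. Rigid-Body Dynamics and Vector Measurements

Agent $i\in\mathcal V$ obeys
$$
\dot R_i=R_i\omega_i^\times,\qquad J_i\dot\omega_i=-\omega_i^\times J_i\omega_i+\tau_i, \tag{4}
$$
where the inertia $J_i$ is an unknown symmetric positive definite matrix. It measures $b_i^\ell=R_i^\top a_\ell$ for constant inertial vectors $a_\ell$, and it receives the measurements of its neighbors.

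**Assumption 1.** Two of the vectors $a_\ell$ are non-collinear.

**Assumption 2.** The graph $\mathcal G$ is fixed, undirected and connected.

Gram–Schmidt orthonormalization and the cross product commute with rotations. Each agent can therefore convert two non-collinear measurements into measurements of a common orthonormal triad, as in the classical TRIAD method. Taking that triad as the inertial frame, we assume $a_\ell=e_\ell$ for $\ell=1,2,3$. The entries of $R_i$ are then components of the $b_i^\ell$, and the entries of the relative attitude
$$
X_{ij}=R_jR_i^\top
$$
are the inner products $(b_j^\ell)^\top b_i^{\ell'}$.

A *distributed velocity-free controller* has the form
$$
\dot\zeta_i=F_i(\zeta_i,y_i),\qquad \tau_i=G_i(\zeta_i,y_i). \tag{5}
$$
Here $y_i$ collects the measurements available to agent $i$, and $\zeta_i$ evolves on a manifold of dimension $n_i\ge0$. The maps $F_i,G_i$ are $C^1$ and do not depend on the inertias. The *order* of the controller is $\sum_i n_i$.

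**Problem 1 (Leaderless synchronization).** Find a controller (5) of least order such that, for all inertias, the closed loop has an almost globally asymptotically stable set on which $R_1=\dots=R_N$ and $\omega=0$.

**Problem 2 (Leader–follower synchronization).** Agent 1 also knows the vectors $b_0^\ell=R_0^\top a_\ell$ of a constant reference $R_0$. Solve the same problem with $R_1=\dots=R_N=R_0$.

## IV. Preliminary Results

Given an even function $f$, define
$$
\Phi(R)=\sum_{\{i,j\}\text{ edge of }\mathcal H}\big(f(X_{ij})-f(I)\big),\qquad
\sigma_i=\sum_{j\in\mathcal N_i}\nabla f(X_{ij}).
$$
The gradient of $\Phi$ with respect to $R_i$ is $-R_i^\top\sigma_i$. The function $\Phi$ is unchanged when all attitudes are multiplied on the right by the same $Q\in SO(3)$, so its critical points form orbits. Fixing the attitude of one vertex selects one point of each orbit and only removes three null directions from the Hessian.

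The *undamped system* is (4) with $\tau_i=R_i^\top\sigma_i$, and with $R_0$ constant if $\mathcal H=\mathcal G^+$. It conserves energy. For analytic $f$, its solutions are therefore analytic functions on $\mathbb R$.

**Definition 1.** A pair $(f,h)$ of analytic functions on $SO(3)$, with $f$ even, is *admissible* for $\mathcal G$ if the following hold for both $\mathcal H=\mathcal G$ and $\mathcal H=\mathcal G^+$.

- **(A1)** The Hessian of $f$ at $I$ is positive definite. At every critical point of $\Phi$ where the attitudes are not all equal, the Hessian of $\Phi$ has a negative eigenvalue.
- **(A2)** $\Phi$ has finitely many critical orbits.
- **(A3)** If $\omega_i\equiv0$ for an agent $i$, then $\omega_j\equiv0$ for every neighboring agent $j$.
- **(A4)** If $h(R_i(t))$ is constant for an agent $i$, then $\omega_i\equiv0$.

Conditions (A3) and (A4) are required of every solution of the undamped system, for all inertias and all $R_0$.

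We start from the potentials
$$
f_\beta=\frac{s}{1+\beta s},\qquad\beta\ge0 .
$$

**Lemma 1.** *Consider either (a) $\beta=12\bar N^2$ and all connected graphs with at most $\bar N+1$ vertices, or (b) $\beta=0$ and all trees. There is $\delta>0$ such that $f_\beta+p$ satisfies (A1) on all these graphs whenever $p$ is even and $\|p\|_{C^2}<\delta$.*

*Proof.* (a) First let $p=0$. By (2),
$$
2(1+\beta s)^3\Delta f_\beta=(1-s)(3-\beta s)-s(1+\beta s),
$$
which is negative for $s\ge3/\beta=1/(4\bar N^2)$. At a critical point of $\Phi$, call an edge *short* if $s(X_{ij})<1/(4\bar N^2)$.

Suppose that the short edges do not connect all vertices, and let $\mathcal B$ be one of the components they define. Replace $R_j$ by $R_je^{te_\ell^\times}$ for all $j\in\mathcal B$. Only the edges leaving $\mathcal B$ are affected, and for $j\in\mathcal B$, $i\notin\mathcal B$, the matrix $X_{ij}$ becomes $X_{ij}e^{t(R_ie_\ell)^\times}$. The three second derivatives of $\Phi$ add up to the sum of $\Delta f_\beta(X_{ij})$ over these edges, which is negative. Hence the Hessian has a negative eigenvalue.

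Suppose instead that the short edges connect all vertices. Each has rotation angle less than $\pi/(2\bar N)$, so every attitude is at an angle less than $\pi/2$ from $R_1$. We can then choose unit quaternions $Q_i$ for the $R_i$ with all products $\kappa_{ij}=Q_i^\top Q_j$ positive. Since $s(X_{ij})=1-\kappa_{ij}^2$, criticality gives
$$
\sum_{j\in\mathcal N_i}\frac{\kappa_{ij}}{(1+\beta s(X_{ij}))^2}\,(Q_j-\kappa_{ij}Q_i)=0 .
$$
Let $i$ minimize $\kappa_{i1}$, and multiply by $Q_1^\top$. Because
$$
\kappa_{j1}-\kappa_{ij}\kappa_{i1}\ge(1-\kappa_{ij})\kappa_{i1}\ge0,
$$
every neighbor has $Q_j=Q_i$ and is also a minimizer. By connectivity, all attitudes are equal. As $f_\beta(e^{\xi^\times})=\frac14\|\xi\|^2+O(\|\xi\|^4)$, (A1) holds for $p=0$.

Now fix a graph and set $R_1=I$. Suppose that even functions $p_n\to0$ in $C^2$ admit non-synchronized critical points with positive semidefinite Hessians. By the above, these points converge to the synchronized point. In a fixed coordinate ball around that point, the perturbed potentials are strictly convex for large $n$. By (1), the synchronized point remains critical, so it is the only critical point in the ball. This is a contradiction. Since there are finitely many graphs, one $\delta$ serves them all.

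(b) On a tree with one attitude fixed, the relative attitudes of the edges are independent coordinates. It therefore suffices to treat a single edge. The critical points of $s$ other than $I$ are the half-turns, where $\Delta s=-\frac12$. The preceding perturbation argument applies. ∎

The next lemma is the main step.

**Lemma 2.** *Let $\mathcal G$ be connected, let $\bar f,\bar h$ be analytic with $\bar f$ even, and let $D\ge34N^3$. For almost every $(p,q)\in\mathcal P:=\mathcal P_D^e\times\mathcal P_D$, the pair $(f,h)=(\bar f+p,\bar h+q)$ satisfies (A2)–(A4).*

*Proof.* Fix $\mathcal H$. Let $\Pi$ be the manifold of data formed by the inertias, $R_0$, and the initial attitudes and angular velocities. Its dimension is less than $r:=12N+4$.

We use the following count. Suppose that, for each point of a set $\mathcal Z\subset\Pi\times\mathcal P$, there are $r$ smooth functions that vanish on $\mathcal Z$ and have independent differentials at that point. Then $\mathcal Z$ is covered by countably many submanifolds of dimension less than $\dim\mathcal P$, so its projection to $\mathcal P$ is null.

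*Property (A4).* Fix $i$. Let $\mathcal Z$ be the set on which $h(R_i(t))$ is constant and $\omega_i(0)\ne0$. After a time shift, every violation of (A4) at agent $i$ gives a point of $\mathcal Z$. The first $r$ time derivatives of $h(R_i(t))$ at $t=0$ are smooth functions on $\Pi\times\mathcal P$ that vanish on $\mathcal Z$.

At a point of $\mathcal Z$, choose an affine function $\psi$ with $\psi(R_i(t))=t+O(t^2)$. Adding $\varepsilon\psi^k$ to $q$ leaves the solution and the derivatives of order less than $k$ unchanged, and it adds $\varepsilon k!$ to the $k$-th derivative. The Jacobian in the directions $\psi,\dots,\psi^r$ is thus triangular and nonsingular, and the count applies.

*Property (A3).* Fix adjacent agents $i,j$, and consider a solution with $\omega_i\equiv0$ and $\omega_j\not\equiv0$. Zeros of a nonzero analytic function of time are isolated. We can therefore shift time so that:

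- $\omega_j(0)\ne0$;
- each equality $X_{il}=X_{ij}$ or $X_{il}=X_{ij}^\top$, with $l\in\mathcal N_i$ (including $l=j$), that holds at $t=0$ holds for all $t$.

Let $\mathcal Z$ consist of all data with these two properties and $\omega_i\equiv0$. The derivatives $\sigma_i^{(k)}(0)$ are smooth functions on $\Pi\times\mathcal P$. They vanish on $\mathcal Z$, because a body at rest receives zero torque.

Fix a point of $\mathcal Z$, and write $X=X_{ij}(0)$ and $\dot X=\dot X_{ij}(0)\neq0$. Let $\mathcal L$ be the set of $l\in\mathcal N_i$ with $X_{il}(0)\in\{X,X^\top\}$. We first find $u\in\mathcal P_2^e$ such that
$$
u(X)=0,\qquad \frac{d}{dt}u(X_{ij}(t))\Big|_{t=0}\ne0,\qquad \sum_{l\in\mathcal L}\nabla u(X_{il}(0))\ne0. \tag{6}
$$

*Case 1: $X=X^\top$.* Then $X_{ij}(t)$ is symmetric for all $t$, and so is $\dot X$. The function $u(Z)=\operatorname{tr}(\dot X(Z-X))$ is even, and the time derivative in (6) equals $\|\dot X\|_F^2$. In particular $\nabla u(X)\ne0$. The sum in (6) equals $|\mathcal L|\nabla u(X)$, so it is nonzero.

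*Case 2: $X\ne X^\top$.* Let $m_+\ge1$ and $m_-\ge0$ count the $l\in\mathcal L$ with $X_{il}(0)=X$ and $X_{il}(0)=X^\top$, respectively. For even $u$, (1) shows that the sum in (6) equals
$$
(m_+I-m_-X)\nabla u(X).
$$
The matrix $m_+I-m_-X$ is nonzero because $X$ is not symmetric. Put $\psi(Z)=\operatorname{tr}(\Lambda^\top(Z-X))$. The map $\Lambda\mapsto\nabla\psi(X)$ is onto $\mathbb R^3$. Hence each of the conditions
$$
\psi(X^\top)=0,\qquad \operatorname{tr}(\Lambda^\top\dot X)=0,\qquad (m_+I-m_-X)\nabla\psi(X)=0
$$
defines a proper subspace of matrices $\Lambda$. Choose $\Lambda$ outside all three, and set $u(Z)=\psi(Z)\psi(Z^\top)$. Then $\nabla u(X)=\psi(X^\top)\nabla\psi(X)$, and (6) holds.

Next, orient the edges of $\mathcal H$ arbitrarily, and let $X_e$ be the relative attitude on edge $e$. Using (3), define
$$
w=c_0\,u\prod_{e:\ X_e(0)\notin\{X,X^\top\}}u_{X_e(0)},
$$
where $c_0\ne0$ is chosen so that $w(X_{ij}(t))=t+O(t^2)$. The polynomial $w$ is even, has degree at most $2M$, and satisfies:

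- $w(X_e(t))=O(t)$ on every edge;
- $w(X_{il}(t))=t+O(t^2)$ for $l\in\mathcal L$, by evenness and the choice of the time origin;
- $\nabla w(X_{il}(0))=0$ for $l\in\mathcal N_i\setminus\mathcal L$;
- $\gamma:=\sum_{l\in\mathcal L}\nabla w(X_{il}(0))\neq0$, by (6).

For $1\le k\le r$, the degree of $w^{k+1}$ is at most $2N^2(12N+5)\le D$. Add $\varepsilon w^{k+1}$ to $p$, keeping the data in $\Pi$ fixed. Along the original solution, the vector field changes by $O(t^k)$. By Gronwall's inequality, the solution changes by $O(t^{k+1})$. Consequently $\sigma_i(t)$ changes by
$$
\varepsilon(k+1)\sum_{l\in\mathcal N_i}w(X_{il}(t))^k\,\nabla w(X_{il}(t))+O(t^{k+1})
=\varepsilon(k+1)\,t^k\gamma+O(t^{k+1}).
$$
The $r$ functions $\gamma^\top\sigma_i^{(k)}(0)$ therefore have a triangular Jacobian in the directions $w^2,\dots,w^{r+1}$, with diagonal entries $(k+1)!\,\|\gamma\|^2$. The count applies.

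*Property (A2).* Set $R_1=I$. By (F1), the set of pairs $(R,p)$ at which $d\Phi=0$ is a countable union of submanifolds. By Sard's theorem, almost every $p$ is a regular value of the projection $(R,p)\mapsto p$ on each of them. Fix such a $p$. Each fiber over $p$ is then a manifold. Let $R(t)$ be a smooth path in one of these fibers. It consists of critical points, so $\operatorname{Hess}\Phi\,\dot R=0$.

For $g\in\mathcal P_D^e$, put $\Psi_g(R)=\sum_e g(X_e)$. By regularity, the submanifold has a tangent vector of the form $(\xi,g)$ at $(R(t),p)$. Differentiating $d\Phi=0$ along it gives $\operatorname{Hess}\Phi\,\xi+d\Psi_g=0$. Pairing with $\dot R$ and using the symmetry of the Hessian shows that $\Psi_g(R(t))$ is constant.

Take $g=u_Y^k$ for $k=1,\dots,M$. The first $M$ power sums of the $M$ numbers $u_Y(X_e(t))$ are constant, so by continuity each number is constant. With $Y=X_e(0)$, this forces $X_e(t)$ to be constant. By connectivity, $R(t)$ is constant. All fibers are therefore zero-dimensional, and the critical set is countable. It has finitely many components by (F1), so it is finite. ∎

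**Proposition 1.**

*(a) Let $\beta=12\bar N^2$, $D=34\bar N^3$, and let $\delta$ be as in Lemma 1(a). For almost every $(p,h)\in\mathcal P_D^e\times\mathcal P_D$ with $\|p\|_{C^2}<\delta$, the pair $(f_\beta+p,h)$ is admissible for all connected graphs with at most $\bar N$ agents.*

*(b) There are pairs $(f,h)$, with $f$ arbitrarily $C^2$-close to $s$, that are admissible for all trees.*

*Proof.* Part (a) follows from Lemmas 1 and 2, since there are finitely many graphs.

For (b), let $X^\nu$ be the monomials in the nine matrix entries, and set
$$
f=s+\varepsilon\sum_\nu\xi_\nu\frac{X^\nu+(X^\top)^\nu}{\nu!},\qquad h=\sum_\nu\xi'_\nu\frac{X^\nu}{\nu!},
$$
with independent coefficients uniformly distributed on $[-1,1]$. Both series are entire and uniformly bounded in $C^2(SO(3))$. For small $\varepsilon>0$, Lemma 1(b) gives (A1), since $\mathcal G^+$ is a tree whenever $\mathcal G$ is.

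Fix a tree. The event that one of (A2)–(A4) fails is Borel. Indeed, failure of (A3) or (A4), and the existence of at least $k$ critical orbits, are projections of $\sigma$-compact sets. Condition on the coefficients of degree greater than $D=34N^3$. The remaining terms have an absolutely continuous distribution on $\mathcal P_D^e\times\mathcal P_D$, so the event has probability zero by Lemma 2. As there are countably many trees, almost every draw is admissible for all of them. ∎

**Remark 1.** The perturbation cannot be omitted. With $f=f_\beta$, two leaves with equal spherical inertias can swing in opposite directions about a fixed axis while their common neighbor stays at rest. For planar rotations, the same cancellation occurs for every even $f$. On $SO(3)$, (1) gives $\nabla f(X)+\nabla f(X^\top)=(I-X)\nabla f(X)$, which need not vanish. Case 2 above exploits this.

A continuum of equilibria may have a large basin even when each of its points is exponentially unstable [16]. The last lemma, a standard cone argument, rules this out under a uniform spectral gap.

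**Lemma 3.** *Let $F$ be a smooth forward complete vector field on a closed submanifold $\mathcal X\subset\mathbb R^n$, and let $\mathcal O$ be a compact submanifold of equilibria. Suppose that there is $\alpha>0$ such that, at each $x\in\mathcal O$, the Jacobian $A(x)$ has no eigenvalue with real part $\alpha$ and at least one with larger real part. Then the initial conditions whose solutions tend to $\mathcal O$ form a null set.*

*Proof.* At each $x\in\mathcal O$, solving Lyapunov equations on the stable and unstable subspaces of $A(x)-\alpha I$ gives a symmetric matrix $B(x)$ with
$$
y^\top B(x)(A(x)-\alpha I)y>0\qquad\text{for } 0\ne y\in T_x\mathcal X. \tag{7}
$$
This condition is open and convex in $B$. A partition of unity therefore lets us take $B$ smooth near $\mathcal O$. By (7), $B(x)$ is negative definite on $T_x\mathcal O\subset\ker A(x)$. It is positive definite on the unstable subspace of $A(x)-\alpha I$, because there $y^\top By$ increases along the linear flow and tends to zero in backward time.

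For two solutions $x,x'$, put $d=x'-x$ and $\rho=d^\top B(x)d$. Short chords of a submanifold are nearly tangent to it, and $F=0$ on $\mathcal O$. By (7) and compactness, there is $\delta>0$ such that:

- $\dot\rho\ge2\alpha\rho$ whenever $\operatorname{dist}(x,\mathcal O)\le\delta$ and $\|d\|\le\delta$;
- $\rho<0$ whenever $x,x'\in\mathcal O$ and $0<\|d\|\le\delta$.

Choose $\varepsilon\in(0,\delta)$ so small that $\rho<0$ whenever $\|d\|=\delta$ and both points are within $\varepsilon$ of $\mathcal O$. Require also that $B(x)$ have a positive tangent direction at every $x$ within $\varepsilon$ of $\mathcal O$.

Let $W$ be the closed set of points whose forward solutions stay within $\varepsilon$ of $\mathcal O$. If $x,x'\in W$ had $\|d\|<\delta$ and $\rho>0$, then $\rho$ would grow exponentially until $\|d\|=\delta$, contradicting the choice of $\varepsilon$. Hence every $x\in W$ is the vertex of an open cone that locally misses $W$. So $W$ has no density point, and it is null by the Lebesgue density theorem. Every solution that tends to $\mathcal O$ lies in $W$ at some integer time, and preimages of null sets under the flow are null. ∎

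## V. Velocity-free Leaderless Attitude Synchronization

Let $\mathcal H=\mathcal G$, and choose any agent $\iota\in\mathcal V$. This agent runs the only auxiliary system of the network,
$$
\dot z=h(R_\iota)-z,\qquad z\in\mathbb R. \tag{8}
$$
With $\eta=h(R_\iota)-z$ and gains $k_Q,k_P>0$, the control torques are
$$
\tau_i=k_Q\sum_{j\in\mathcal N_i}\sum_{\ell=1}^3\big[\nabla f(X_{ij})\big]_\ell\,b_i^\ell
-\begin{cases}k_P\,\eta\,\nabla h(R_\iota),& i=\iota,\\ 0,& i\ne\iota.\end{cases} \tag{9}
$$
The first term equals $k_QR_i^\top\sigma_i$. For $f=s$ it reduces to $\frac{k_Q}{4}\sum_j\sum_\ell b_j^\ell\times b_i^\ell$, which is the coupling of [1] with equal weights. Since $|z(t)|\le\max\{|z(0)|,\max|h|\}$, the torques have a priori bounds proportional to the gains.

The equilibria are the states with $\omega=0$, $\eta=0$ and $R$ critical for $\Phi$. Let $\Gamma$ be the set of equilibria with $R_1=\dots=R_N$, and let $\bar\Gamma$ be the set of all other equilibria.

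**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $(f,h)$ be admissible for $\mathcal G$, as provided by Proposition 1. For every choice of $\iota$, of the positive gains and of the inertias, the closed loop (4), (8), (9) has the following properties.*

1. *Every solution converges to a single orbit of equilibria.*
2. *Every equilibrium in $\bar\Gamma$ is unstable, and the initial conditions attracted to $\bar\Gamma$ form a null set.*
3. *The set $\Gamma$ is almost globally asymptotically stable. There is $a>0$, depending on the closed loop, such that the distance to $\Gamma$ is $O(t^{-a})$ along every solution attracted to $\Gamma$.*

*Proof.* Let $J=\operatorname{diag}(J_1,\dots,J_N)$ and
$$
V=k_Q\Phi(R)+\tfrac12\omega^\top J\omega+\tfrac12k_P\eta^2 .
$$
Since $\dot\eta=\omega_\iota^\top\nabla h(R_\iota)-\eta$, we have
$$
\dot V=-k_P\eta^2. \tag{10}
$$
The function $V$ is proper, so all solutions are bounded in forward time.

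Suppose that $\eta=0$ on a time interval. On that interval $z$ and $h(R_\iota)$ are constant, and $(R,\omega)$ solves the undamped system with inertias $J_i/k_Q$. By analyticity, $h(R_\iota)$ is constant along the whole of this undamped solution. Then (A4) gives $\omega_\iota\equiv0$, and (A3) with connectivity gives $\omega\equiv0$. Thus
$$
\eta\text{ vanishes on a time interval only at an equilibrium.} \tag{11}
$$
By LaSalle's principle, each limit set consists of equilibria. It is connected, so by (A2) it lies in one orbit. This proves item 1.

At an equilibrium $R^*$, use the coordinates $R_i=R_i^*e^{\theta_i^\times}$. The linearization is
$$
\dot\theta=\omega,\qquad J\dot\omega=-H\theta-k_Pc\,\eta,\qquad\dot\eta=c^\top\omega-\eta. \tag{12}
$$
Here $H$ is the Hessian of $k_Q\Phi$, and $c\in\mathbb R^{3N}$ has the block $\nabla h(R_\iota^*)$ in position $\iota$ and zeros elsewhere. A number $\lambda$ with $\operatorname{Re}\lambda\ge0$ is an eigenvalue of (12) if and only if $P(\lambda)\theta=0$ for some $\theta\ne0$, where
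$$
P(\lambda)=H+\lambda^2J+k_P\frac{\lambda}{1+\lambda}cc^\top .
$$
The imaginary part of $\bar\theta^\top P(\lambda)\theta=0$ reads
$$
\operatorname{Im}\lambda\,\Big(2\operatorname{Re}\lambda\;\bar\theta^\top J\theta+\frac{k_P|c^\top\theta|^2}{|1+\lambda|^2}\Big)=0. \tag{13}
$$
Hence all eigenvalues with positive real part are real.

Let $\mathcal O\subset\bar\Gamma$ be an orbit. Along $\mathcal O$, the matrix $H$ changes by orthogonal conjugation, so its spectrum is constant. By (A1) it has negative eigenvalues. Let $-\mu$ be the one closest to zero. Choose $\alpha>0$ such that $\|P(\lambda)-H\|<\mu$ on all of $\mathcal O$ for $0<\lambda\le\alpha$.

For these $\lambda$, the matrix $P(\lambda)-H$ is also positive definite. By Weyl's inequalities, the negative eigenvalues of $H$ stay negative in $P(\lambda)$, and the nonnegative ones become positive. So $P(\lambda)$ is nonsingular, and (12) has no eigenvalue with real part in $(0,\alpha]$.

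On the other hand, $P(\alpha)$ has a negative eigenvalue, while $P(\lambda)\succ0$ for large real $\lambda$. As in [1], continuity gives some $\lambda>\alpha$ at which $P(\lambda)$ is singular. Every point of $\mathcal O$ is therefore unstable, and Lemma 3 applies to $\mathcal O$. There are finitely many orbits, which proves item 2.

By (A1) and connectivity, $V$ is comparable to $\operatorname{dist}(\cdot,\Gamma)^2$ near $\Gamma$. Together with (10), this shows that $\Gamma$ is stable. Items 1 and 2 give almost-global attractivity.

For the rate, let $\varphi_1$ be the time-one map. The function $V-V\circ\varphi_1$ is analytic and nonnegative, and by (10) and (11) it vanishes only at equilibria. Near $\Gamma$, these all lie in $\Gamma$. By (F2),
$$
V-V\circ\varphi_1\ge c_1V^m
$$
near $\Gamma$, for some $c_1>0$ and $m>1$. Along a solution attracted to $\Gamma$, we thus have $V(n+1)\le V(n)-c_1V(n)^m$ for large integers $n$. This gives $V(t)=O(t^{-1/(m-1)})$ and proves item 3. ∎

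## VI. Velocity-free Leader–Follower Attitude Synchronization

Now take $\mathcal H=\mathcal G^+$ in (9), so that agent 1 treats the reference as one more neighbor. The agent $\iota$ that carries the filter need not be agent 1. The desired equilibrium $x_d$ is given by $R_i=R_0$ for all $i$, $\omega=0$ and $z=h(R_0)$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $(f,h)$ be admissible for $\mathcal G$. For every constant $R_0$ and every choice of $\iota$ and of the positive gains, the following statements hold.*

1. *For all inertias, every solution converges to one of finitely many equilibria, and all of these except $x_d$ are unstable.*
2. *For all inertias, $x_d$ is almost globally asymptotically stable, with convergence rate $O(t^{-a})$ for some $a>0$ depending on the closed loop.*
3. *If $\nabla h(R_0)\ne0$, which is true for almost every $R_0$, then $x_d$ is locally exponentially stable for almost all $(J_1,\dots,J_N)$.*

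*Proof.* Use the same function $V$, with $\Phi$ defined on $\mathcal G^+$. Since $R_0$ is constant, (10) and (11) remain valid. Fixing $R_0$ selects one point from each critical orbit, so the equilibria are finite in number. By (A1), the Hessian $H$ with respect to $R_1,\dots,R_N$ has a negative eigenvalue at each equilibrium other than $x_d$. The proof of Theorem 1 now gives items 1 and 2, with each $\mathcal O$ a single point.

For item 3, note that $h$ is nonconstant by (A4). It is analytic, so its gradient is nonzero almost everywhere. At $x_d$,
$$
(H\theta)_i=\sum_{j\in\mathcal N_i}S(\theta_i-\theta_j),\qquad\theta_0:=0,
$$
where $S=k_QR_0^\top\operatorname{Hess}f(I)R_0\succ0$. Hence $H\succ0$, and $P(\lambda)\succ0$ for real $\lambda\ge0$. By (13), the system (12) can fail to be exponentially stable only if there are $\mu>0$ and a real unit vector $\theta$ with
$$
H\theta=\mu J\theta,\qquad c^\top\theta=0. \tag{14}
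$$

Let $\mathcal B=\{i:\theta_i\ne0\}$. Then $\theta$ lies in the subspace
$$
E_{\mathcal B}=\{\theta:\ c^\top\theta=0,\ \text{and }\theta_i=(H\theta)_i=0\text{ for all }i\in\mathcal V\setminus\mathcal B\}.
$$
We have $\dim E_{\mathcal B}<3|\mathcal B|$. If $\mathcal B=\mathcal V$, this follows from $c\neq0$. Otherwise some agent $i\notin\mathcal B$ has a neighbor in $\mathcal B$, and $(H\theta)_i=0$ is a nontrivial constraint.

For $i\in\mathcal B$, the map $J_i\mapsto J_i\theta_i$ sends the symmetric matrices onto $\mathbb R^3$. The triples $(\mu,\theta,J)$ that satisfy (14) with a given $\mathcal B$ therefore form a manifold, possibly empty, of dimension
$$
1+(\dim E_{\mathcal B}-1)+6N-3|\mathcal B|<6N .
$$
Its projection to the $6N$-dimensional space of inertias is null. Taking the union over $\mathcal B$ completes the proof. ∎

## VII. Lower Bounds on the Controller Order

The next theorem shows that the state $z$ cannot be removed. It also shows that no controller of bounded order can replace "almost all" inertias by "all" in item 3 of Theorem 2 on every graph. As in the model of [1], the inertias range over all symmetric positive definite matrices.

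**Theorem 3.** *Consider controllers of the form (5).*

1. *If the order is zero, then for every graph and all inertias, the initial conditions for which $\omega(t)\to0$ form a null set.*
2. *Let $\mathcal G$ be a star with center 1. Suppose that an equilibrium with $R_i=R_0$, $\omega=0$ and $\zeta=\zeta^*$ is locally exponentially stable for all inertias. Then at most six leaves have $n_j\le2$, so the order is at least $3(N-7)$.*

*Proof.* For item 1, the torques depend on the attitudes only. The flow of (4) is then complete and preserves the product of Haar and Lebesgue measure (Liouville's theorem). Consider the initial conditions for which $\|\omega(t)\|\le\varepsilon$ for all $t\ge T$. The time-$T$ map sends them into $\{\|\omega\|\le\varepsilon\}$, so their measure is at most $C\varepsilon^{3N}$, with $C$ independent of $T$. These sets increase with $T$, and their union contains every initial condition with $\omega\to0$. Letting $\varepsilon\to0$ proves the claim.

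For item 2, the Jacobian of the closed loop is Hurwitz for all inertias. The linearized state $x_j=(\theta_j,\omega_j,\zeta_j)$ of a leaf obeys
$$
\dot x_j=A_jx_j+B_j\theta_1,\qquad
A_j=\begin{bmatrix}0&I&0\\-J_j^{-1}K&0&J_j^{-1}C\\E&0&F\end{bmatrix},
$$
where $K,C,E,F$ depend on the leaf but not on the inertias.

Let $J_1=\kappa I$ with $\kappa\to\infty$. The Jacobian tends to a block triangular matrix that has each $A_j$ as a diagonal block. Hence, for every $J_j$, the eigenvalues $\lambda_k$ of $A_j$ have nonpositive real parts. It follows that
$$
\sum_k|\lambda_k|^2=2\sum_k(\operatorname{Re}\lambda_k)^2-\operatorname{tr}(A_j^2)
\le2(\operatorname{tr}F)^2-\operatorname{tr}(F^2)+2\operatorname{tr}(J_j^{-1}K). \tag{15}
$$

Suppose that $n_j\le2$, and choose a unit vector $v\in\mathbb R^3$ with $Ev=0$. We claim that, for some $J_j$, either $0$ or $\sqrt{-1}$ is an eigenvalue of $A_j$.

If $A_j$ is singular for $J_j=I$, the claim holds. Otherwise take $J_j^{-1}=I+\kappa vv^\top$. Then $|\det A_j|$ is a positive constant times $1+\kappa$, so the left side of (15) is unbounded as $\kappa\to\infty$. The right side is a constant plus $2\kappa\,v^\top Kv$. Hence $v^\top Kv>0$. The matrix
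$$
J_j=\frac{Kv\,(Kv)^\top}{v^\top Kv}+I-vv^\top
$$
is therefore positive definite, and it satisfies $J_jv=Kv$. For this inertia, $(v,\sqrt{-1}\,v,0)$ is an eigenvector of $A_j$ with eigenvalue $\sqrt{-1}$. This proves the claim.

If seven leaves had $n_j\le2$, we could choose their inertias so that four of the matrices $A_j$ share an eigenvalue $\lambda\in\{0,\sqrt{-1}\}$. Let $w_j^\top$ be corresponding left eigenvectors. The four rows $w_j^\top B_j\in\mathbb C^3$ are linearly dependent, say $\sum_j\gamma_jw_j^\top B_j=0$ with the $\gamma_j$ not all zero. The nonzero linear functional $\chi=\sum_j\gamma_jw_j^\top x_j$ then satisfies $\dot\chi=\lambda\chi$. So $\lambda$ is an eigenvalue of the Jacobian, which is a contradiction. ∎

By Proposition 1 and Theorems 1–3, the least order in both Problem 1 and Problem 2 is exactly one.

## VIII. Conclusion

On a fixed connected undirected graph, one scalar controller state is necessary and sufficient for almost-global velocity-free attitude synchronization with unknown inertias, either leaderless or with a constant reference. The design uses only a bound on the number of agents, and no bound on trees. Requiring exponential leader–follower convergence for all positive definite inertias raises the least order on stars to at least $3N-21$, within an additive constant of the order used in [1]. It remains open whether a polynomial coupling of degree independent of $N$ suffices, and what the best worst-case algebraic rate is.

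## References

[1] M. Afshari, M. Boughellaba, and A. Tayebi, "Velocity-free attitude synchronization using vector measurements," arXiv:2609.14752, 2026.

[2] F. Lizarralde and J. T. Wen, "Attitude control without angular velocity measurement: A passivity approach," *IEEE Trans. Autom. Control*, vol. 41, no. 3, 1996.

[3] A. Tayebi, "Unit quaternion-based output feedback for the attitude tracking problem," *IEEE Trans. Autom. Control*, vol. 53, no. 6, 2008.

[4] A. Abdessameud and A. Tayebi, "Attitude synchronization of a group of spacecraft without velocity measurements," *IEEE Trans. Autom. Control*, vol. 54, no. 11, 2009.

[5] A. Tayebi, A. Roberts, and A. Benallegue, "Inertial vector measurements based velocity-free attitude stabilization," *IEEE Trans. Autom. Control*, vol. 58, no. 11, 2013.

[6] L. Benziane, A. Benallegue, Y. Chitour, and A. Tayebi, "Inertial vector based attitude stabilization of rigid body without angular velocity measurements," arXiv:1501.04767, 2015.

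[7] M. Boughellaba *et al.*, "Attitude synchronization on SO(3) for heterogeneous multi-agent systems using vector measurements," arXiv:2503.22870, 2025.

[8] Y. Li, J. Feng, and A. Tayebi, "Leader-follower attitude synchronization of rigid-body systems on SO(3)," arXiv:2609.25580, 2026.

[9] F. Koerts, M. Bürger, A. van der Schaft, and C. De Persis, "Stability analysis of networked systems containing damped and undamped nodes," arXiv:1603.03477, 2016.

[10] D. Aeyels, "Generic observability of differentiable systems," *SIAM J. Control Optim.*, vol. 19, no. 5, 1981.

[11] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *J. Nonlinear Sci.*, vol. 12, 2002.

[12] N. Cuneo and J.-P. Eckmann, "Controlling general polynomial networks," *Commun. Math. Phys.*, vol. 328, 2014.

[13] R. Tron, B. Afsari, and R. Vidal, "Intrinsic consensus on SO(3) with almost-global convergence," in *Proc. IEEE Conf. Decision and Control*, 2012.

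[14] J. Markdahl, "Synchronization on Riemannian manifolds: Multiply connected implies multistable," arXiv:1906.07452, 2019.

[15] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, vol. 67, 1988.

[16] R. A. Freeman, "A global attractor consisting of exponentially unstable equilibria," in *Proc. American Control Conf.*, 2013.
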